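# Oracle Inference for Generalized Linear Models with Hidden Confounding When the Dimension Grows Arbitrarily Slowly

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on one coefficient of an $s$-sparse generalized linear model whose hidden confounders must be recovered from the $p$ observed covariates. Ouyang, Tan and Xu (2023) obtain asymptotic normality when $s\log p=o(\sqrt n)$ and $p\gg s\sqrt n\log n$. We show that the second requirement can be reduced to $p\gg s$ when the noise in the covariates has an unknown dependency graph of bounded degree. Thus $p$ may diverge arbitrarily slowly. Our estimator applies to every canonical exponential family, does not use the distribution of the noise, and has the limiting variance of an oracle that observes the confounders. If the noise is only assumed to have summable covariances, we prove that $p\gg\sqrt n$ is necessary and sufficient for the same conclusion.

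**Keywords:** High-dimensional inference; Generalized linear model; Unmeasured confounder; Corrected score; Negative control.

## 1. Introduction

Debiasing gives confidence intervals for a coefficient of a sparse regression model when $s\log p=o(\sqrt n)$, where $n$ is the sample size, $p$ the dimension and $s$ the sparsity (Zhang and Zhang, 2014; van de Geer et al., 2014; Ning and Liu, 2017). These intervals can fail if unobserved variables influence both the response and the covariates.

When each confounder affects many covariates, the covariates themselves can be used to adjust for it. Guo, Ćevid and Bühlmann (2022) and Fan, Lou and Yu (2024) do so in linear models. Ouyang, Tan and Xu (2023), henceforth OTX, treat generalized linear models by inserting estimated factors into a decorrelated score. Their main theorem gives the oracle normal limit under the condition
$$
s\left(\frac{\log p}{\sqrt n}+\frac{\sqrt n\log n}{p}\right)\to0 .
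$$
The second term arises because the confounder of a single observation is recovered only to accuracy $p^{-1/2}$, however large $n$ is. The guarantee is therefore lost when the sample is large relative to the number of covariates.

We remove this restriction. Under sparsity and local dependence, most small blocks of covariates measure the confounders with an error that is independent of the response. For such a block we construct a score whose mean is unaffected by the error and whose slope agrees with that of the likelihood score. A median over blocks makes it unnecessary to know which blocks are valid.

The table compares the requirements for the oracle limit. Each row also assumes $s\log p=o(\sqrt n)$.

| Result | Noise in the covariates | Requirement on $p$ |
|---|---|---|
| OTX | Summable covariances | $p\gg s\sqrt n\log n$ |
| Theorem 3 | Summable covariances | $p\gg\sqrt n$, necessary and sufficient |
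| Theorem 2 | Also an unknown dependency graph with neighborhoods of size at most $d$ | $p\gg ds\log(ep/s)$, which is $p\gg s$ for bounded $d$ |

Section 2 describes the model and earlier work. Section 3 constructs the estimators, Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendices.

## 2. The Generalized Linear Model with Hidden Confounders

### 2.1 Problem Setup

We observe $n$ independent copies of $(y,X)$, where $X=(D,Q^\top)^\top\in\mathbb R^p$ and $D$ is the covariate of interest. The confounder $U\in\mathbb R^K$ is unobserved, and $K$ is fixed and known. Given $(X,U)$, the response has density
$$
\exp\{y\xi-b(\xi)\},\qquad \xi=\theta^*D+v^{*\top}Q+\beta^{*\top}U, \tag{1}
$$
with respect to a known measure $h$ that is not a point mass. Logistic, Poisson and unit-variance linear regression are examples. The covariates satisfy
$$
X=W^\top U+E,\qquad W=(W_1,\dots,W_p)\in\mathbb R^{K\times p}. \tag{2}
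$$

Write $\gamma^*=(\theta^*,v^{*\top})^\top$. Let $(w_q^*,w_u^*)$ minimize $\mathbb E[b''(\xi)(D-w_q^\top Q-w_u^\top U)^2]$. The minimum value $I^*$ is the partial information for $\theta^*$ when $U$ is observed. Put
$$
R=\frac{D-w_q^{*\top}Q-w_u^{*\top}U}{I^*},\qquad S=R\{y-b'(\xi)\},\qquad s=\max(\|\gamma^*\|_0,\|w_q^*\|_0,1).
$$
An estimator $\theta_n$ has the *oracle limit* if
$$
\sqrt{nI^*}\,(\theta_n-\theta^*)\to_d N(0,1). \tag{3}
$$

### 2.2 Related Results in Existing Literature

With bounded loadings, the dense confounding condition of Guo, Ćevid and Bühlmann (2022) requires $p\gg n\log p$. Wang and Shah (2025) give estimation rates and a significance test for nonlinear models. They allow weaker factors than we do and need no likelihood, but they assume $p\gtrsim n$.

In low-dimensional linear regression on estimated factors, the condition $\sqrt n/p\to0$ goes back to Bai and Ng (2006). Gonçalves and Perron (2014, 2020) correct the leading bias when $\sqrt n/p$ has a finite limit, and Jiang, Uematsu and Yamagata (2025) extend such corrections to weak factors. We know of no earlier result giving (3) in the model (1)–(2) when $\sqrt n/p\to\infty$.

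Our construction draws on several earlier ideas. Corrected scores are due to Stefanski (1989) and Nakamura (1990). Huang and Wang (2001, 2006) correct logistic and Poisson regression without a model for the measurement error. For a binary response, our score is a reweighted version of one of theirs. We estimate the error law through the identity of Kotlarski (1967).

Miao et al. (2023) and Tang, Kong and Wang (2023) use sparsity to identify effects without naming negative controls. Medians over possibly invalid instruments appear in Han (2008) and Windmeijer et al. (2019). We also use cross-fitting (Chernozhukov et al., 2018) and iterative hard thresholding with an enlarged sparsity level (Blumensath and Davies, 2009; Jain, Tewari and Kar, 2014).

## 3. Estimation Method

Discard at most nine observations so that $10$ divides $n$. Split the sample into halves, and split the first half into five equal parts. Let $\mathbb P_1,\dots,\mathbb P_5$ denote averages over these parts, and $\mathbb P_6$ the average over the second half.

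The tuning parameters are a sparsity level $k$, block sizes $q$ and $m$, and a step size $\tau$. Let $\mathcal H_k$ retain the $k$ entries of a vector that are largest in absolute value. We write $\mathrm{IHT}(g,x^0)$ for the result of $\lceil\log^2n\rceil$ iterations of $x\mapsto\mathcal H_k\{x+\tau g(x)\}$, started at $x^0$. If an inverse below does not exist, the final estimate is set to zero.

*Estimation of the Confounders:* Let $\hat\Lambda$ and $\hat V$ contain the $K$ leading eigenvalues and unit eigenvectors of $\mathbb P_1XX^\top$, and put $\hat W=\hat\Lambda^{1/2}\hat V^\top$. For $B\subseteq\{1,\dots,p\}$, let $A_B$ be the $K\times p$ matrix whose $j$th column is $(\hat W_B\hat W_B^\top)^{-1}\hat W_j$ for $j\in B$, and zero otherwise. Call $B$ *regular* if
$$
\hat W_B\hat W_B^\top/|B|\succeq \hat W\hat W^\top/(2p).
$$
Draw a set $B_0$ of size $q$ uniformly at random, and define
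$$
\hat U=A_{B_0}X,\qquad G=\begin{pmatrix}X-\hat W^\top\hat U\\ \hat U\end{pmatrix}.
$$
For $\phi=(\gamma,\alpha)\in\mathbb R^{p+K}$, put $\beta(\phi)=\alpha-\hat W\gamma$. Then $\phi^\top G=\gamma^\top X+\beta(\phi)^\top\hat U$.

*Pilot Estimators:* Let $[a_1,a_2]$ be the interval in Assumption 2 below, and let $\Pi$ be the projection onto it. The function $\mu(x)=b'(0)+\int_0^xb''(\Pi z)\,dz$ agrees with $b'$ on this interval. With $e_1$ the first coordinate vector, compute
$$
\begin{aligned}
\check\phi&=\mathrm{IHT}\big(\phi\mapsto\mathbb P_2[G\{y-\mu(\phi^\top G)\}],\,0\big),&\qquad \check\xi&=\check\phi^\top G,\\
\hat\nu&=\mathrm{IHT}\big(\nu\mapsto e_1-\mathbb P_3[\mu'(\check\xi)GG^\top]\nu,\,0\big),& \hat R&=\hat\nu^\top G .
\end{aligned} \tag{4}
$$

*A Corrected Score:* Independently of $B_0$, draw $\lfloor p/m\rfloor$ disjoint sets of size $m$ uniformly at random. Call the first one $B_*$, and let $B_1,\dots,B_L$ be the regular sets among the others. Using $\bar U=A_{B_*}X$ as an instrument, align each block with $\hat U$:
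$$
\hat O_\ell=\mathbb P_3[A_{B_\ell}X\bar U^\top]\,(\mathbb P_3[\hat U\bar U^\top])^{-1},\qquad V_\ell=\hat O_\ell^{-1}A_{B_\ell}X .
$$
Estimate the cumulant generating function of the error in $V_\ell$ by
$$
\hat\kappa_\ell(u)=\int_0^1\frac{\mathbb P_4[u^\top(V_\ell-\hat U)e^{zu^\top V_\ell}]}{\mathbb P_4[e^{zu^\top V_\ell}]}\,dz . \tag{5}
$$
Fix $T_0\ge1$ such that the restriction of $h$ to $[-T_0,T_0]$ has at least two support points. For $T\ge T_0$, let $h_T$ be the restriction of $h$ to $[-T,T]$, and put
$$
\omega_T(x)=\frac{2b''(x)e^{b(x)}}{\iint(t'-t)^2e^{(t'+t)x}\,h_T(dt')\,h_T(dt)} .
$$
Writing $\beta=\beta(\phi)$, the corrected residual is
$$
\psi_{\ell,T}(\phi)=1\{|y|\le T\}\,\omega_T(\Pi\check\xi)\int(y-t)\exp\{t(\gamma^\top X+\beta^\top V_\ell)-\hat\kappa_\ell(t\beta)\}\,h_T(dt). \tag{6}
$$
This construction rests on the identity $e^{b(x)}\{y-b'(x)\}=\int(y-t)e^{tx}h(dt)$. The right side is a mixture of exponentials in $x$, and each exponential can be corrected exactly for independent additive error. The weight $\omega_T$, computed from other covariates, restores the slope of the likelihood score.

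Taking medians coordinatewise, we refine the pilot estimator to
$$
\hat\phi=\mathrm{IHT}(\hat g,\check\phi),\qquad \hat g(\phi)=\operatorname*{med}_{\ell\le L}\ \mathbb P_5[G\psi_{\ell,T_0}(\phi)]. \tag{7}
$$
Let $\check\gamma,\hat\gamma$ be the first $p$ coordinates of $\check\phi,\hat\phi$.

*The Debiased Estimators:* With $T_n=\max(T_0,\sqrt{\log m})$, compute
$$
\tilde\theta^{(1)}=\hat\phi_1+\operatorname*{med}_{\ell\le L}\ \mathbb P_6[\hat R\,\psi_{\ell,T_n}(\hat\phi)],\qquad
\bar\theta^{(1)}=\check\phi_1+\mathbb P_6[\hat R\{y-\mu(\check\xi)\}]. \tag{8}
$$
Exchange the two halves and average the results. This gives the corrected estimator $\tilde\theta$ and the plug-in estimator $\bar\theta$. The latter does not use the small blocks. The level $1-\alpha$ interval around either estimator has half-width $\Phi^{-1}(1-\alpha/2)\sqrt{|\hat\nu_1|/n}$.

## 4. Theoretical Results

The measure $h$ and the constants $K,M,a_1,a_2$ are fixed. Everything else may depend on $n$. Our upper bounds hold along every sequence of models satisfying their assumptions, and hence uniformly.

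**Assumption 1.**

(a) $U$ and $E$ are independent and centered, $\operatorname{Cov}(U)=I_K$, and $\|U\|_\infty,\|X\|_\infty\le M$.

(b) $\max_j\|W_j\|_2\le M$ and $\lambda_{\min}(WW^\top)\ge p/M$.

(c) $\Sigma=\operatorname{Cov}(E)$ satisfies $\lambda_{\min}(\Sigma)\ge1/M$ and $\max_j\sum_i|\Sigma_{ij}|\le M$.

**Assumption 2.** There are known $a_1<0<a_2$ in the interior of the domain of $b$ such that $a_1\le\xi\le a_2$. Also, $\|\beta^*\|_\infty\le M$ and $|w_q^{*\top}Q|\le M$.

These are essentially the boundedness, pervasiveness and weak correlation conditions of OTX, with two differences. First, our observations are independent and identically distributed. OTX allow the noise to be heterogeneous and weakly correlated across observations.

Second, OTX bound from below the smallest eigenvalue of the information matrix of $(X,U)$. We keep only the consequence that $\lambda_{\min}(\Sigma)$ is bounded below, because the full condition is incompatible with pervasive factors. Indeed, for $a=W^\top(WW^\top)^{-1}e_1$, the variable $a^\top X-U_1=a^\top E$ has variance $O(1/p)$.

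Given a graph on $\{1,\dots,p\}$, call two sets *separated* if they are disjoint and no edge joins them.

**Assumption 3.** There is an unknown graph of maximum degree at most $d-1$ with the following property. For all separated $J,J'$, the law of $(E_J,E_{J'})$ is within total variation distance $1/n$ of the product of its two marginals.

Independent coordinates give $d=1$, and independent clusters give $d$ equal to the largest cluster size.

If the coordinates are geometrically $\beta$-mixing in some unknown order, one may take $d=O(\log(np))$. To see this, join coordinates at distance at most $j$ in that order. Then $J\cup J'$ consists of at most $p$ alternating runs with gaps exceeding $j$. Decoupling the runs one at a time bounds the distance in Assumption 3 by $3p$ times the mixing coefficient at lag $j$.

Our first result justifies (6).

**Proposition 1 (Exact correction).** *Let $x\in[a_1,a_2]$, and let $y$ have density $e^{yx-b(x)}$ with respect to $h$. Let $\epsilon$ be a bounded random variable independent of $y$, with cumulant generating function $\kappa$. For $T\ge T_0$,*
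$$
\Psi_T(x,x')=\mathbb E\Big[1\{|y|\le T\}\int(y-t)e^{t(x'+\epsilon)-\kappa(t)}h_T(dt)\Big]
$$
*does not depend on the law of $\epsilon$. There are $c,C>0$, independent of $T$, such that whenever $\bar x\in[a_1,a_2]$ and $|x'-x|\le c$,*
$$
|\omega_T(\bar x)\Psi_T(x,x')+b''(x)(x'-x)|\le C|x'-x|\,(|x'-x|+|\bar x-x|).
$$

Throughout, $\tau$ is a sufficiently small constant and $C_*$ is a sufficiently large constant. The required size of $\tau$ depends only on $h,K,M,a_1,a_2$, and that of $C_*$ depends on these and on $\tau$. The conditions on the tuning parameters are
$$
C_*s\le k\le p,\qquad k\log p=o(\sqrt n), \tag{9}
$$
$$
m\to\infty,\qquad m\le\min(n,q),\qquad k\log(ep/k)=o(q),\qquad dmq=o(p). \tag{10}
$$
Put $r=\sqrt{k\log(ep/k)/n}$.

**Theorem 1 (Estimation consistency).** *Suppose that Assumptions 1–2 and (9) hold.*

*(a) If $k=o(q)$, then $\|\check\gamma-\gamma^*\|_2+|\hat\nu_1-1/I^*|=O_p(r+q^{-1/2})$.*

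*(b) If Assumption 3 and (10) hold, then $\|\hat\gamma-\gamma^*\|_2=O_p(r)$ and $\|\hat\gamma-\gamma^*\|_1=O_p(\sqrt k\,r)$.*

For $k\asymp s$, part (b) removes the term $s\sqrt{\log n/p}$ from the $\ell_1$ bound of OTX. We now state the main result.

**Theorem 2 (Asymptotic normality).** *Under Assumptions 1–3, (9) and (10),*
$$
\sqrt n\,(\tilde\theta-\theta^*)=\frac1{\sqrt n}\sum_{i=1}^nS_i+o_p(1).
$$
*Consequently, $\tilde\theta$ has the oracle limit (3), and its interval has asymptotic coverage $1-\alpha$. Tuning parameters satisfying (9) and (10) exist whenever*
$$
s\log p=o(\sqrt n)\qquad\text{and}\qquad ds\log(ep/s)=o(p). \tag{11}
$$
*For bounded $d$, the second condition is equivalent to $s=o(p)$.*

For bounded $s$ and $d$, the theorem covers $p=n^{0.01}$ and even $p=\log\log n$. With geometrically mixing noise, it covers $p=n^a$ for every $a>0$, provided that $s\log n=o(\sqrt n)$ and $s\log^2n=o(p)$.

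The next theorem gives the exact requirement on $p$ without Assumption 3.

**Theorem 3 (Sharp threshold under summable covariances).**

*(a) Suppose that Assumptions 1–2 and (9) hold, and that $\sqrt n/p\to0$. With $q=p$, the estimator $\bar\theta$ has the expansion, limit and coverage stated in Theorem 2.*

*(b) Fix any $h,a_1,a_2$ as above, and suppose that $\sqrt n/p\not\to0$. There are two sequences of models satisfying Assumptions 1–2, with $K=s=1$ and a fixed $M$, such that no estimator satisfies (3) along both.*

**Remark 1.** The scaling condition of OTX implies that of Theorem 3(a) with $k=\lceil C_*s\rceil$. Part (b) shows that a further assumption, such as Assumption 3, is unavoidable when $p=O(\sqrt n)$. It rules out the oracle limit, but makes no claim about root-$n$ estimation with a larger variance.

## 5. Discussion

The number of covariates needed for oracle inference depends on the dependence structure of the noise. Under summable covariances alone, the threshold is $\sqrt n$. Under local dependence of bounded degree, it suffices that the relevant covariates form a vanishing fraction of all covariates.

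Our tuning requires upper bounds on $s$ and $d$, and the theory assumes a fixed number of pervasive factors. We do not know whether the product $ds$ in (11) is necessary. The results are asymptotic, and the remainder in Theorem 2 may vanish slowly when $p$ grows slowly. We have not studied finite-sample performance.

## Appendix A. Preliminaries

The letters $c,C$ denote positive constants depending only on $h,K,M,a_1,a_2,T_0$. We write $P$ for expectation over a fresh observation, with all estimates held fixed, and $\|\cdot\|_P$ for the corresponding $L^2$ norm. Define
$$
\lambda=\sqrt{\log p/n},\qquad \delta=r+q^{-1/2},\qquad \|x\|_{(3k)}=\sup\{u^\top x:\|u\|_2=1,\ \|u\|_0\le3k\}.
$$
Assumptions 1–2, (9) and $k=o(q)$ are in force in all proofs of upper bounds. They imply $p\to\infty$, $k\lambda\to0$ and $\sqrt k\,\delta\to0$. The function $\mu'$ is Lipschitz and takes values in $[c,C]$. Since $[a_1,a_2]$ is interior to the domain of $b$, the response has sub-exponential norm at most $C$. The measure $h$ is finite because $b(0)<\infty$.

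**Lemma 1 (Loadings and design).** *With probability tending to one, there is a linear change of basis for $U$, depending only on the first part of the data and on $B_0$, after which the following hold.*

*(i) $\operatorname{Cov}(U)=I_K+o(1)$, and $U$, $\beta^*$ and all $\hat W_j$ are bounded by $C$. The set $B_0$ is regular, and $\hat U=U+\epsilon_0$ with $\epsilon_0=A_{B_0}E$.*

*(ii) Uniformly over regular $B$, the columns of $A_B$ have norm at most $C/|B|$, and*
$$
A_BW^\top=I_K+o(1),\qquad \|A_BE\|_2\le C,\qquad \|A_BE\|_P\le C|B|^{-1/2}.
$$

*(iii) Let $F$ be defined as $G$ is, with $U$ in place of $\hat U$. For every $3k$-sparse $u$,*
$$
c\|u\|_2\le\|u^\top F\|_P\le C\|u\|_2,\qquad \|u^\top(G-F)\|_P\le C\sqrt{k/q}\,\|u\|_2 .
$$

*(iv) Under Assumption 3 and (10), $B_*$ is regular and separated from $B_0$, and $L\ge p/(2m)$.*

We condition on the first part of the data and on the blocks, restrict to this event, and use this basis. The change of basis does not affect $\gamma^*,w_q^*,\xi,R$ or $I^*$. The entries of $F$ and $G$ are bounded, and
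$$
u^\top(G-F)=\beta(u)^\top\epsilon_0,\qquad \|\beta(u)\|_2\le C\|u\|_1 .
$$

By definition, $I^*\le P[b''(\xi)D^2]\le C$. Independence of $U$ and $E$ gives $I^*\ge c\operatorname{Var}\{(1,-w_q^{*\top})E\}\ge c$. The upper bound on $I^*$ and Assumption 2 give $\|w_u^{*\top}U\|_P\le C$. Hence $w_u^*$ and $R$ are bounded.

Define $\phi^*$ and $\nu^*$ by $\phi^{*\top}F=\xi$ and $\nu^{*\top}F=R$. Each has at most $s+K+1$ nonzero entries, and each has bounded Euclidean norm by Lemma 1(iii). The first $p$ coordinates of $\phi^*$ are $\gamma^*$. Moreover, $\beta(\phi^*)=\beta^*$, $\beta(\nu^*)=-w_u^*/I^*$ and $\nu_1^*=1/I^*$.

By the normal equations for $w^*$, if $Z$ is a linear function of $(D,Q,U)$, then $P[b''(\xi)RZ]$ is the coefficient of $D$ in $Z$. Applying this to $F$ and to $\epsilon_0=A_{B_0}X-U$ gives
$$
P[b''(\xi)RF]=e_1,\qquad \|P[b''(\xi)R\,\epsilon_0]\|_2\le C/q. \tag{A1}
$$

**Lemma 2 (Thresholding).** *Let $0<c_0\le C_0\le1/\tau$, let $\|x^*\|_0\le s_0$, and let $k\ge s_0\{1+16/(\tau c_0)^2\}$. Let $0\le 8a/c_0\le\varrho\le\infty$. Suppose that for each $k$-sparse $x$ with $\|x-x^*\|_2\le\varrho$ there is a symmetric matrix $H$ such that $c_0\le u^\top Hu\le C_0$ for all $3k$-sparse unit vectors $u$, and*
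$$
\|g(x)+H(x-x^*)\|_{(3k)}\le\tfrac12c_0\|x-x^*\|_2+a .
$$
*Then the iterates from any $k$-sparse $x^0$ with $\|x^0-x^*\|_2\le\varrho$ satisfy*
$$
\|x^i-x^*\|_2\le(1-\tau c_0/4)^i\|x^0-x^*\|_2+8a/c_0 .
$$

**Lemma 3 (Averages and medians).**

*(i) If the $p+K$ coordinates of $f$ have sub-exponential norm at most $C$, then $\mathbb E\|(\mathbb P_i-P)f\|_{(3k)}^2\le Cr^2$.*

*(ii) If $\mathcal G\subseteq\{1,\dots,L\}$ and $|\mathcal G|\ge3L/4$, then for all real $x_1,\dots,x_L,z$,*
$$
(\operatorname{med}_\ell x_\ell-z)^2\le\frac4L\sum_{\ell\in\mathcal G}(x_\ell-z)^2 .
$$

We also use two standard facts. The first is Hoeffding's maximal inequality: for $N$ functions bounded by $A$,
$$
\mathbb E\max_{j\le N}|(\mathbb P_i-P)f_j|\le CA\sqrt{\log(2N)/n}. \tag{A2}
$$
The second is Markov's inequality over blocks: at most $L/20$ nonnegative numbers $x_\ell$ can exceed $20L^{-1}\sum_\ell x_\ell$.

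## Appendix B. Proof of Theorem 1

### B.1 Consistency of the Pilot Estimators

By (A2), $\|(\mathbb P_i-P)GG^\top\|_{\max}=O_p(\lambda)$ for $i=2,3$. Combine this with $k\lambda\to0$ and Lemma 1(iii). With probability tending to one, $c\le\mathbb P_i(u^\top G)^2\le C$ for all $3k$-sparse unit vectors $u$.

For the first map $g$ in (4), we have $g(\phi)+H(\phi-\phi^*)=g(\phi^*)$, where
$$
H=\mathbb P_2\Big[GG^\top\int_0^1\mu'\{\phi^{*\top}G+z(\phi-\phi^*)^\top G\}\,dz\Big].
$$
This matrix meets the eigenvalue condition of Lemma 2 for every $\phi$. Since $\phi^{*\top}G=\xi+\beta^{*\top}\epsilon_0$ is bounded, Lemma 3(i) shows that the centered part of $g(\phi^*)$ is $O_p(r)$ in $\|\cdot\|_{(3k)}$. For a $3k$-sparse unit vector $u$, the mean satisfies
$$
\big|P[u^\top G\{\mu(\xi)-\mu(\xi+\beta^{*\top}\epsilon_0)\}]\big|\le Cq^{-1/2}.
$$
Lemma 2 with $\varrho=\infty$ gives $\|\check\phi-\phi^*\|_2=O_p(\delta)$. Here and below, the geometric term is $o(r)$ after $\lceil\log^2n\rceil$ iterations. It follows that $\|\check\xi-\xi\|_P=O_p(\delta)$.

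For the second map in (4), condition on the second part of the data and take $H=\mathbb P_3[\mu'(\check\xi)GG^\top]$. Then $g(\nu)+H(\nu-\nu^*)=g(\nu^*)$. The variable $\nu^{*\top}G=R+\beta(\nu^*)^\top\epsilon_0$ is bounded, so the centered part of $g(\nu^*)$ is again $O_p(r)$. By (A1), the mean of $u^\top g(\nu^*)$ equals
$$
-P[u^\top G\{\mu'(\check\xi)\,\nu^{*\top}G-b''(\xi)R\}]-\beta(u)^\top P[b''(\xi)R\,\epsilon_0].
$$
Uniformly in $u$, this is $O_p(\delta)+O(\sqrt k/q)=O_p(\delta)$. Applying Lemma 2 again, we obtain
$$
\|\check\phi-\phi^*\|_2+\|\hat\nu-\nu^*\|_2+\|\check\xi-\xi\|_P+\|\hat R-R\|_P=O_p(\delta). \tag{A3}
$$
This proves part (a). The $\ell_1$ errors are $O_p(\sqrt k\,\delta)=o_p(1)$. Therefore $|\hat R|\le C$ and $\|\beta(\check\phi)\|_2\le C$ with probability tending to one.

### B.2 Consistency of the Corrected Estimator

Write $V_\ell=U+\Gamma_\ell U+\epsilon_\ell$, where
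$$
\Gamma_\ell=\hat O_\ell^{-1}A_{B_\ell}W^\top-I_K,\qquad \epsilon_\ell=\hat O_\ell^{-1}A_{B_\ell}E .
$$
Let $\kappa_\ell(u)=\log Pe^{u^\top\epsilon_\ell}$. Define $\psi^0_{\ell,T}$ by (6), with $U+\epsilon_\ell$ and $\kappa_\ell$ in place of $V_\ell$ and $\hat\kappa_\ell$.

Let $\rho_\ell(T)$ be the supremum of $|\psi_{\ell,T}(\phi)-\psi^0_{\ell,T}(\phi)|$ over $\|\phi-\phi^*\|_1\le1$ and over the support of an observation. Let $\mathcal L$ index the blocks separated from $B_0\cup B_*$. The next two lemmas assume the conditions of Theorem 1(b).

**Lemma 4 (Calibration).** *With probability tending to one, $\|\epsilon_\ell\|_2\le C$ and $\|\epsilon_\ell\|_P\le Cm^{-1/2}$ for all $\ell$. For $T\in\{T_0,T_n\}$,*
$$
\frac1L\sum_{\ell\in\mathcal L}\rho_\ell(T)=O_p\{e^{CT}(nm)^{-1/2}\}.
$$

**Lemma 5 (Concentration of the corrected score).** *Put $\zeta_\ell(\phi)=(\mathbb P_5-P)[G\psi^0_{\ell,T_0}(\phi)]$. Then $L^{-1}\sum_\ell\|\zeta_\ell(\phi^*)\|_{(3k)}=O_p(r)$. There are nonnegative $Z_\ell$ with $L^{-1}\sum_\ell Z_\ell=O_p(\lambda)$ such that*
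$$
\|\zeta_\ell(\phi)-\zeta_\ell(\phi^*)\|_\infty\le Z_\ell\|\phi-\phi^*\|_1\qquad\text{whenever }\|\phi-\phi^*\|_1\le1 .
$$

We verify Lemma 2 for $\hat g$, with $H=P[b''(\xi)FF^\top]$ and $\varrho=c_1/\sqrt k$ for a small constant $c_1$. The eigenvalue condition follows from Lemma 1(iii). Let $\phi$ be $k$-sparse, and suppose that $\Delta=\phi-\phi^*$ satisfies $\|\Delta\|_2\le\varrho$. Then $\|\Delta\|_1\le\sqrt2c_1\le1$ and $|\Delta^\top F|\le Cc_1$.

*The Common Mean of the Valid Blocks:* Put $\bar\psi_T(\phi)=\omega_T(\Pi\check\xi)\Psi_T(\xi,\phi^\top F)$. Proposition 1 gives, uniformly in $T\ge T_0$,
$$
|\bar\psi_T(\phi)+b''(\xi)\Delta^\top F|\le C|\Delta^\top F|\,(|\Delta^\top F|+|\check\xi-\xi|). \tag{A4}
$$
Let $J$ contain $B_0$ and the supports of $\gamma^*,\check\gamma$ and $\gamma$. Then $\xi$, $\check\xi$ and $\phi^\top F$ are functions of $(U,E_J)$. If $B_\ell$ is separated from $J$, every function $f$ of $(U,E_J)$ with $|f|\le C$ satisfies
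$$
|P[f\psi^0_{\ell,T}(\phi)]-P[f\bar\psi_T(\phi)]|\le e^{CT}/n. \tag{A5}
$$
To prove this, integrate out $y$ and replace the law of $(E_J,E_{B_\ell})$ by the product of its marginals. The integrand is bounded by $e^{CT}$ under both laws, so Assumption 3 bounds the change. Under the product law, $\epsilon_\ell$ is independent of $(y,U,E_J)$. Proposition 1 then applies conditionally on $(U,E_J)$.

Let $\bar g(\phi)=P[G\bar\psi_{T_0}(\phi)]$. Every $3k$-sparse unit vector $u$ satisfies $|u^\top G|\le C\sqrt k$. Hence (A3), (A4) and Lemma 1(iii) yield
$$
\begin{aligned}
\|\bar g(\phi)+H\Delta\|_{(3k)}
&\le C\sqrt k\,\|\Delta\|_2\big(\|\Delta\|_2+\|\check\xi-\xi\|_P+q^{-1/2}\big)\\
&\le\{Cc_1+o_p(1)\}\|\Delta\|_2 .
\end{aligned} \tag{A6}
$$

*The Median over Blocks:* The blocks are disjoint. Thus, for any set of size $O(q)$, the number of blocks not separated from it is
$$
O(dq)=o(p/m)=o(L). \tag{A7}
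$$
In particular, $|\mathcal L|=L-o(L)$. Apply Markov's inequality over blocks to the three averages in Lemmas 4 and 5. This gives a set $\mathcal G\subseteq\mathcal L$, not depending on $\phi$, with $|\mathcal G|\ge17L/20-o(L)$ and
$$
\max_{\mathcal G}\rho_\ell(T_0)=O_p(n^{-1/2}),\qquad \max_{\mathcal G}\|\zeta_\ell(\phi^*)\|_{(3k)}=O_p(r),\qquad \max_{\mathcal G}Z_\ell=O_p(\lambda).
$$
For a coordinate $j$, let $J$ be the union of $B_0$, the three supports above, and $\{j\}$ if $j\le p$. By (A7), at least $3L/4$ members of $\mathcal G$ are separated from $J$. For these blocks, (A5) applies with $f=G_j$. Lemma 3(ii) therefore gives
$$
\{\hat g_j(\phi)-\bar g_j(\phi)\}^2\le\frac4L\sum_{\ell\in\mathcal G}\{|\zeta_{\ell,j}(\phi)|+C\rho_\ell(T_0)+C/n\}^2 .
$$
Sum this inequality over any $3k$ coordinates, and use Lemma 5 and $\sqrt{k/n}\le r$. Uniformly in $\phi$,
$$
\|\hat g(\phi)-\bar g(\phi)\|_{(3k)}\le O_p(r)+O_p(k\lambda)\|\Delta\|_2 . \tag{A8}
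$$

For small $c_1$, (A6) and (A8) verify the hypothesis of Lemma 2 with $a=O_p(r)$. Both $a$ and the initial error $\|\check\phi-\phi^*\|_2$ are $o_p(\varrho)$. We conclude that
$$
\|\hat\phi-\phi^*\|_2=O_p(r). \tag{A9}
$$
The difference is $2k$-sparse, which also gives the $\ell_1$ bound. ∎

## Appendix C. Proof of Theorem 2

Put $T=T_n$ and $\Delta=\hat\phi-\phi^*$. For each fixed $C$, we have $e^{CT}=m^{o(1)}$. Since $r=o(n^{-1/4})$ and $m\le\min(n,q)$,
$$
e^{CT}(\delta+m^{-1/2})\to0. \tag{A10}
$$
Let $J$ consist of $B_0$ and the covariate indices in the supports of $\phi^*,\check\phi,\hat\phi$ and $\hat\nu$. Let $\mathcal L'\subseteq\mathcal L$ index the blocks that are also separated from $J$. This set does not depend on the second half of the sample, and $|\mathcal L'|=L-o(L)$ by (A7).

Since $PS=0$, for $\ell\in\mathcal L'$ we have
$$
\hat\phi_1-\theta^*+\mathbb P_6[\hat R\psi_{\ell,T}(\hat\phi)]-\mathbb P_6S=N_{1\ell}+N_{2\ell}+N_{3\ell},
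$$
where
$$
\begin{aligned}
N_{1\ell}&=\mathbb P_6[\hat R\{\psi_{\ell,T}(\hat\phi)-\psi^0_{\ell,T}(\hat\phi)\}],\\
N_{2\ell}&=P[\hat R\psi^0_{\ell,T}(\hat\phi)]+\Delta_1,\\
N_{3\ell}&=(\mathbb P_6-P)[\hat R\psi^0_{\ell,T}(\hat\phi)-S].
\end{aligned}
$$

For the first term, $|N_{1\ell}|\le C\rho_\ell(T)$. Lemma 4 and (A10) give $L^{-1}\sum_{\mathcal L'}|N_{1\ell}|=o_p(n^{-1/2})$.

For the second term, (A1) gives $\Delta_1=P[b''(\xi)R\,\Delta^\top F]$. By (A9), the bounds (A4) and (A5) apply to $\hat\phi$ with probability tending to one. Taking $f=\hat R$, we obtain
$$
\max_{\mathcal L'}|N_{2\ell}|\le C\|\Delta\|_2\big(\|\Delta\|_2+\|\check\xi-\xi\|_P+\|\hat R-R\|_P\big)+\frac{e^{CT}}n=O_p(r\delta)+o(n^{-1/2}).
$$
This is $o_p(n^{-1/2})$, because (9) and (10) give
$$
\sqrt n\,r\delta=\frac{k\log(ep/k)}{\sqrt n}+\sqrt{\frac{k\log(ep/k)}q}\to0 .
$$

For the third term, define
$$
\psi_T^*=1\{|y|\le T\}\,\omega_T(\xi)\int(y-t)e^{t\xi}h_T(dt).
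$$
The error $\epsilon_\ell$ is centered and bounded, with second moment $O(1/m)$. Thus $0\le\kappa_\ell(u)\le e^{CT}/m$ for $\|u\|_2\le CT$. The functions $\omega_T$ are uniformly bounded and Lipschitz (Appendix E). The mean value theorem and (A10) now give
$$
\max_\ell\|\hat R\psi^0_{\ell,T}(\hat\phi)-R\psi_T^*\|_P=O_p\{e^{CT}(\delta+m^{-1/2})\}=o_p(1).
$$
As $T\to\infty$, we have $\omega_T(x)\int e^{tx}h_T(dt)\to1$ and $\omega_T(x)\int te^{tx}h_T(dt)\to b'(x)$, uniformly on $[a_1,a_2]$. Since $y$ is uniformly sub-exponential, $\|R\psi_T^*-S\|_P\to0$. Conditionally on the first half, the second moments of $N_{3\ell}$ are therefore $o_p(1/n)$, uniformly in $\ell$. Hence $L^{-1}\sum_{\mathcal L'}|N_{3\ell}|=o_p(n^{-1/2})$.

By Markov's inequality over blocks, more than half of the blocks satisfy a common bound $|N_{1\ell}+N_{2\ell}+N_{3\ell}|=o_p(n^{-1/2})$. The median inherits this bound, so
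$$
\tilde\theta^{(1)}-\theta^*=\mathbb P_6S+o_p(n^{-1/2}).
$$
Averaging over the two halves proves the expansion. The variable $S$ has variance $1/I^*\asymp1$ and bounded third absolute moment, so Lyapunov's theorem gives (3). Coverage follows from Theorem 1(a).

Finally, suppose that (11) holds. Take $k=\lceil C_*s\rceil$, so that $\Omega=p/\{dk\log(ep/k)\}\to\infty$. Then
$$
q=\lceil\Omega^{1/3}k\log(ep/k)\rceil,\qquad m=\min(n,\lfloor\Omega^{1/3}\rfloor)
$$
satisfy (10), and $k$ satisfies (9). The last assertion holds because, for $x\in(0,1]$, $x\log(e/x)\to0$ if and only if $x\to0$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Sufficiency

Here $k=o(\sqrt n)=o(p)$, so (A3) holds with $q=p$. We have
$$
\check\xi-\xi=(\check\phi-\phi^*)^\top F+\beta(\check\phi)^\top\epsilon_0 .
$$
Since $\mu'$ is Lipschitz and $\hat R$ is bounded, (A1) and (A3) give
$$
\begin{aligned}
P[\hat R\{y-\mu(\check\xi)\}]&=-P[b''(\xi)R(\check\xi-\xi)]+O_p(\delta^2)\\
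&=-(\check\phi_1-\theta^*)+O_p(r^2+1/p).
\end{aligned}
$$
The conditional variance of $y$ is bounded, so $\|\hat R\{y-\mu(\check\xi)\}-S\|_P=O_p(\delta)$. Chebyshev's inequality, applied conditionally on the first half, yields
$$
\bar\theta^{(1)}-\theta^*=\mathbb P_6S+O_p(r^2+1/p+\delta n^{-1/2})=\mathbb P_6S+o_p(n^{-1/2}).
$$
The conclusion follows as in Appendix C.

### D.2 Necessity

Pass to a subsequence along which $p\le C_1\sqrt n$.

*Construction:* Let $f=\chi^4$ be a density with variance one, where $\chi$ is smooth, nonnegative, even and compactly supported. Let $U$ and $E_1$ have density $f$, and let $\iota,\iota_2,\dots,\iota_p$ be uniform random signs. Take all these variables to be independent. Define the model $P_{\theta,t}$ by
$$
D=U+E_1,\qquad V=U+\sqrt t\,\iota,\qquad X_j=V+\iota_j\ \ (j\ge2),\qquad \xi=\theta D+(\beta-\theta)U .
$$
Here $\beta>0$ is fixed and small enough that $\xi\in[a_1,a_2]$ for all small $\theta$. We compare $P_{n^{-1/2},0}$ with $P_{0,\varepsilon n^{-1/2}}$, where $0<\varepsilon\le1/C_1$ is chosen below.

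In both models, $W=(1,\dots,1)$ and $\Sigma=\operatorname{diag}(1,I_{p-1}+t\mathbf 1\mathbf 1^\top)$, with $tp\le1$.

In the first model, the $\iota_j$ are centered and independent of $(U,E_1)$. The weighted residual of $D$ on $U$ is therefore orthogonal to $Q$ in the weighted inner product. In the second model, the weighted residual of $D$ on $(Q,U)$ is $E_1$. Thus $w_q^*=0$ in both. Assumptions 1–2 hold with $K=s=1$, and $I^*\to I_0:=\mathbb E\,b''(\beta U)$.

The observations are functions of $(V,D,y)$ and of independent signs whose law is fixed. It therefore suffices to bound the total variation distance between samples of $(V,D,y)$.

*Scores:* Under $P_{0,0}$, the density of $(V,D,y)$ is
$$
\pi(v,x,y)=f(v)f(x-v)e^{y\beta v-b(\beta v)} .
$$
Conditionally on the bounded pair $(V,D)$, the path $P_{\theta,0}$ is an exponential family. It is differentiable in quadratic mean, with score $S_0=(x-v)\{y-b'(\beta v)\}$ and $\|S_0\|_\pi^2=I_0$.

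The path $P_{0,t}$ has density $\pi_t=(g_+^4+g_-^4)/2$, where $g=\pi^{1/4}$ and $g_\pm=g(v\pm\sqrt t,x,y)$. The inequality $\sqrt{A^2+B^2}-A\le B^2/(2A)$ gives
$$
0\le\sqrt{\pi_t}-\frac{g_+^2+g_-^2}2\le\frac{(g_+-g_-)^2}2 .
$$
Taylor's theorem then shows that, for $t\le1$,
$$
|\sqrt{\pi_t}-\sqrt\pi|/t\le C(1+y^2)(e^{a_1y/2}+e^{a_2y/2})\,1\{|v|,|x|\le C\}.
$$
The right side is square integrable with respect to $dv\,dx\,h(dy)$.

Where $\pi>0$, the quotient $(\sqrt{\pi_t}-\sqrt\pi)/t$ tends to $S_1\sqrt\pi/2$, with $S_1=\partial_v^2\pi/(2\pi)$. Where $\pi=0$, we have $g=\partial_vg=0$, so the quotient tends to zero and $\partial_v^2\pi=0$. By dominated convergence, this path is differentiable in quadratic mean at $t=0+$, with score $S_1$. Two integrations by parts give
$$
\langle S_0,S_1\rangle_\pi=\tfrac12\mathbb E[\partial_v^2S_0]=\mathbb E\big[\beta b''(\beta U)-\tfrac12\beta^2E_1b'''(\beta U)\big]=\beta I_0>0 .
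$$
We may therefore choose $\varepsilon$ so small that
$$
\sigma^2:=\|S_0-\varepsilon S_1\|_\pi^2=I_0-2\varepsilon\beta I_0+\varepsilon^2\|S_1\|_\pi^2<I_0 .
$$

*Contradiction:* We use Lemma 25.14 of van der Vaart (1998). If a path is differentiable in quadratic mean at $0+$ with score $S'$, then $S'$ is centered and square integrable. Moreover, the log likelihood ratio of $n$ observations at parameter $n^{-1/2}$ equals
$$
n^{-1/2}\sum_iS'_i-\tfrac12\|S'\|_\pi^2+o_p(1).
$$
Under $P_{0,0}$, our two likelihood ratios thus converge jointly to those of a Gaussian shift experiment. The limits have mean one, so the ratios are uniformly integrable and the singular parts vanish in the limit. The total variation distance between the two samples consequently tends to $2\Phi(\sigma/2)-1$.

Suppose that $\theta_n$ satisfied (3) in both models. The probabilities of $\{\sqrt n\,\theta_n>1/2\}$ would then tend to $\Phi(\sqrt{I_0}/2)$ and $1-\Phi(\sqrt{I_0}/2)$. Their difference would exceed $2\Phi(\sigma/2)-1$, which is impossible. ∎

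## Appendix E. Proof of Proposition 1

Since $\mathbb Ee^{t\epsilon-\kappa(t)}=1$, Fubini's theorem gives
$$
\Psi_T(x,x')=e^{-b(x)}\iint(t'-t)e^{t'x+tx'}h_T(dt')\,h_T(dt).
$$
This does not involve $\epsilon$. Interchanging $t$ and $t'$ shows that $\Psi_T(x,x)=0$ and that
$$
\partial_{x'}\Psi_T(x,x)=-\tfrac12e^{-b(x)}\iint(t'-t)^2e^{(t'+t)x}h_T(dt')\,h_T(dt)=-\frac{b''(x)}{\omega_T(x)} .
$$

Choose $c$ so that $[a_1-c,a_2+c]$ is interior to the domain of $b$. For $x$ in this interval and $j\le3$, the functions $|t|^je^{tx}$ have a common $h$-integrable majorant. Thus $\partial_{x'}^2\Psi_T$ is bounded uniformly in $T$. The same holds for the denominator of $\omega_T$ and its derivative.

That denominator is at least its value at $T_0$, which is bounded away from zero. Hence $\omega_T$ is uniformly Lipschitz and takes values in $[c,C]$. As $T\to\infty$, the denominator converges uniformly to $2b''e^{2b}$, so $\omega_T\to e^{-b}$ uniformly. Taylor's theorem gives
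$$
\Psi_T(x,x')=-\frac{b''(x)}{\omega_T(x)}(x'-x)+O\{(x'-x)^2\}.
$$
Multiplying by $\omega_T(\bar x)=\omega_T(x)+O(|\bar x-x|)$ completes the proof. ∎

## Appendix F. Proofs of Lemmas

### F.1 Proof of Lemma 1

Put $N=\mathbb P_1XX^\top-W^\top W$. By Hoeffding's inequality, $\|N-\Sigma\|_{\max}\le C\lambda$ with probability tending to one. On this event,
$$
\|N\|_{\rm op}\le C(1+p\lambda)=o(p),\qquad \max_j\|Ne_j\|_2\le C(1+\sqrt p\,\lambda).
$$
Weyl's inequality gives $\hat\Lambda\succeq pI_K/(2M)$. With $O=\hat\Lambda^{-1/2}\hat V^\top W^\top$, the eigenvector equation gives
$$
\hat W=OW+\hat\Lambda^{-1/2}\hat V^\top N,\qquad OO^\top=I_K-\hat\Lambda^{-1/2}\hat V^\top N\hat V\hat\Lambda^{-1/2}=I_K+o(1).
$$
Replace $(U,W,\beta^*)$ by $(O^{-\top}U,OW,O\beta^*)$. Then
$$
\max_j\|\hat W_j-W_j\|_2\le C(\lambda+p^{-1/2}). \tag{A11}
$$

For regular $B$, we have $\hat W_B\hat W_B^\top\succeq c|B|I_K$, which bounds the columns of $A_B$. Since $A_B\hat W^\top=I_K$, (A11) gives $A_BW^\top=I_K+O(\lambda+p^{-1/2})$. The remaining bounds in (ii) follow from $\|E\|_\infty\le C$ and $\|\Sigma\|_{\rm op}\le M$.

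For a uniformly random $B$ of given size, $\hat W_B\hat W_B^\top/|B|$ is the mean of a simple random sample of bounded matrices. By Chebyshev's inequality, $B$ is irregular with probability at most $C/|B|$. Thus $B_0$ is regular with probability tending to one. Change basis once more, replacing $U$ by $A_{B_0}W^\top U$. This preserves (A11) and (ii), and proves (i).

Under (10), the same probability bound and Markov's inequality give the regularity of $B_*$ and the bound on $L$. The probability that $B_*$ is not separated from $B_0$ is at most $dmq/p\to0$. This proves (iv).

Finally, for a $3k$-sparse $u=(u_x,u_u)$,
$$
u^\top F=u_x^\top E+\{u_u+(W-\hat W)u_x\}^\top U .
$$
By (A11), $\|(W-\hat W)u_x\|_2\le C\sqrt k(\lambda+p^{-1/2})\|u\|_2=o(\|u\|_2)$. Independence of $U$ and $E$ gives the first claim of (iii). The second follows from $u^\top(G-F)=\beta(u)^\top\epsilon_0$ and $\|\beta(u)\|_2\le C\sqrt k\|u\|_2$. ∎

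### F.2 Proof of Lemma 2

Let $z=x+\tau g(x)$. Let $J_1$ be the set retained by $\mathcal H_k$, let $J_*$ be the support of $x^*$, and put $J=J_1\cup J_*\cup\operatorname{supp}(x)$. Since $|J|\le3k$, the hypotheses give
$$
\|(z-x^*)_J\|_2\le(1-\tau c_0/2)\|x-x^*\|_2+\tau a .
$$
Each entry of $z$ on $J_*\setminus J_1$ is no larger in absolute value than any entry on $J_1\setminus J_*$. The latter set has at least $k-s_0$ elements, and $x^*$ vanishes on it. Hence
$$
\|z_{J_*\setminus J_1}\|_2\le\sqrt{\frac{s_0}{k-s_0}}\,\|(z-x^*)_J\|_2\le\frac{\tau c_0}4\|(z-x^*)_J\|_2 .
$$
Since $\mathcal H_k(z)-x^*=(z-x^*)_{J_1\cup J_*}-z_{J_*\setminus J_1}$, it follows that
$$
\|\mathcal H_k(z)-x^*\|_2\le(1-\tau c_0/4)\|x-x^*\|_2+2\tau a .
$$
The iterates therefore stay in the ball of radius $\varrho$, and induction gives the claim. ∎

### F.3 Proof of Lemma 3

(i) Put $\zeta=(\mathbb P_i-P)f$ and $t=C_2\sqrt{\log(ep/k)/n}=o(1)$. Then
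$$
\|\zeta\|_{(3k)}^2\le3kt^2+\sum_j\zeta_j^2\,1\{|\zeta_j|>t\}.
$$
For large $C_2$, Bernstein's inequality gives $\Pr(|\zeta_j|>t)\le2(k/p)^2$. Also, $\mathbb E\zeta_j^4\le C/n^2$. By the Cauchy–Schwarz inequality, the sum has expectation at most $Ck/n$.

(ii) At least $L/2$ of the $x_\ell$ are at least as far from $z$ as the median is. At least $L/4$ of their indices belong to $\mathcal G$. ∎

### F.4 Proof of Lemma 4

Let $B,B'$ be regular sets of size at least $m$. Lemma 1(ii) and (A2) give, uniformly in these sets,
$$
\mathbb P_3[A_BX(A_{B'}X)^\top]=I_K+o(1)+O\{\|(\mathbb P_3-P)XX^\top\|_{\max}\}=I_K+o_p(1).
$$
With probability tending to one, $\mathbb P_3[\hat U\bar U^\top]$ and all $\hat O_\ell$ are therefore within $1/2$ of $I_K$. We work on this event. It gives the stated bounds on $\epsilon_\ell$, as well as $\|V_\ell\|_2\le C$.

Let $\ell\in\mathcal L$ and $O_\ell=A_{B_\ell}W^\top$. Then
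$$
\hat O_\ell-O_\ell=Y_\ell\,(\mathbb P_3[\hat U\bar U^\top])^{-1},\qquad Y_\ell=\mathbb P_3[(A_{B_\ell}E-O_\ell\epsilon_0)\bar U^\top].
$$
The summand of $Y_\ell$ is bounded and has second moment $O(1/m)$. Its mean is $O(1/n)$ by Assumption 3, since $B_*$ is separated from $B_\ell\cup B_0$. Using $m\le n$, we obtain
$$
\|\Gamma_\ell\|\le C\|Y_\ell\|,\qquad \mathbb E\|Y_\ell\|\le C(nm)^{-1/2}. \tag{A12}
$$

Now condition on the third part of the data. Put $f_\ell=V_\ell-\hat U=\Gamma_\ell U+\epsilon_\ell-\epsilon_0$, so that $\|f_\ell\|_P\le C(m^{-1/2}+\|\Gamma_\ell\|)$. The vector $U$ is independent of $E$, the error $\epsilon_0$ is centered, and $B_\ell$ is separated from $B_0$. Hence, for $\|u\|_2\le CT$,
$$
\frac{P[f_\ell e^{u^\top V_\ell}]}{Pe^{u^\top V_\ell}}=\nabla\kappa_\ell(u)+O(\|\Gamma_\ell\|+e^{CT}/n). \tag{A13}
$$
Expand the exponential in its power series, and bound each of the $K^i$ monomials of degree $i$ separately. For any square integrable $f$, this gives
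$$
\mathbb E\sup_{\|u\|_2\le CT}\big|(\mathbb P_4-P)[fe^{u^\top V_\ell}]\big|\le C\sum_{i\ge0}\frac{(CT)^i}{i!}\,\frac{\|f\|_P}{\sqrt n}\le\frac{e^{CT}\|f\|_P}{\sqrt n}.
$$
Apply this bound to $f=1$ and to the coordinates of $f_\ell$. The empirical denominator in (5) is at least $e^{-CT}$, and the ratio in (A13) is at most $e^{CT}\|f_\ell\|_P$ in norm. The expected supremum distance between the empirical and population ratios is therefore at most $e^{CT}\|f_\ell\|_P/\sqrt n$. Integrating along the segment in (5) yields
$$
\mathbb E\sup_{\|u\|_2\le CT}|\hat\kappa_\ell(u)-\kappa_\ell(u)|\le e^{CT}\{(nm)^{-1/2}+\|\Gamma_\ell\|\}. \tag{A14}
$$

If $\|\phi-\phi^*\|_1\le1$, then $\phi^\top F$ and $\beta(\phi)$ are bounded. Also, $|\hat\kappa_\ell(u)|+|\kappa_\ell(u)|\le C\|u\|_2$. All exponents in $\psi_{\ell,T}$ and $\psi^0_{\ell,T}$ are thus $O(T)$, and
$$
\rho_\ell(T)\le e^{CT}\Big\{\|\Gamma_\ell\|+\sup_{\|u\|_2\le CT}|\hat\kappa_\ell(u)-\kappa_\ell(u)|\Big\}.
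$$
Average over $\ell\in\mathcal L$, and apply (A12), (A14) and Markov's inequality. ∎

### F.5 Proof of Lemma 5

Condition on the first four parts of the data, on the event of Lemma 4. The entries of $G\psi^0_{\ell,T_0}(\phi^*)$ are bounded, so the first claim follows from Lemma 3(i).

Let $F^\ell$ be defined as $G$ is, with $U+\epsilon_\ell$ in place of $\hat U$. Its entries are bounded. With $\Delta=\phi-\phi^*$, we have
$$
\psi^0_{\ell,T_0}(\phi)=\int f_t\,c_t(\Delta)\,e^{t\Delta^\top F^\ell}h_{T_0}(dt),\qquad c_t(\Delta)=e^{\kappa_\ell(t\beta^*)-\kappa_\ell(t\beta(\phi))},
$$
where $f_t$ is the bounded integrand at $\phi=\phi^*$. The factor $c_t(\Delta)$ does not depend on the observation. Since $\kappa_\ell$ is Lipschitz, $|c_t(\Delta)-1|\le C\|\Delta\|_1$ for $\|\Delta\|_1\le1$.

For $i\ge0$, define
$$
Z_{\ell,i,t}=\max_{j,j_1,\dots,j_i}\big|(\mathbb P_5-P)[G_jf_tF^\ell_{j_1}\cdots F^\ell_{j_i}]\big| .
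$$
By (A2), $\mathbb EZ_{\ell,i,t}\le C^{i+1}\sqrt{i+1}\,\lambda$. Expand the exponential and use $\|\Delta\|_1^i\le\|\Delta\|_1$ for $i\ge1$. This proves the stated Lipschitz bound with
$$
Z_\ell=C\int\sum_{i\ge0}\frac{T_0^i}{i!}Z_{\ell,i,t}\,h_{T_0}(dt).
$$
Summing the series gives $\mathbb EZ_\ell\le C\lambda$ for every $\ell$, which completes the proof. ∎
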